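# A One-Sweep Analysis of the DUST Matching Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jünger and Pulleyblank showed that their perfect-matching heuristic DUST can be implemented in time $O(n\log n)$ on $n$ nodes, once a minimum-cost spanning tree is known and provided each cost is available in constant time. We give a simpler proof. Their auxiliary binary tree, node marks, and special splitting case are replaced by a sorted list of edges, and their recurrence by a count of edges. The argument applies to arbitrary symmetric costs and to any starting tree, if stars too large for the base case, on which DUST is undefined, are paired off arbitrarily.

**Key Words.** Matching, Heuristics, Minimum spanning tree, Divide and conquer.

**1. Introduction.** Let $V$ be a set of $n\ge 2$ nodes, $n$ even, with a cost, or *length*, $d_{uv}=d_{vu}$ for each pair of nodes. A *perfect matching* is a partition of $V$ into pairs, and we seek one of small total cost. The problem is *Euclidean* if $V$ consists of distinct points in the plane and $d$ is their distance. We assume throughout that obtaining a cost, and each arithmetic operation or comparison, takes constant time.

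Edmonds (1965) showed how to find an optimum matching in polynomial time. Avis (1983) surveys faster heuristics. Jünger and Pulleyblank (1995) introduced the heuristic DUST (Decomposition Using Spanning Trees), which recursively splits a minimum-cost spanning tree. Their main theorem on it (their Theorem 2.3) is that it can be implemented in time $O(n\log n)$ for Euclidean problems, and within the same bound for general costs once the tree is given.

The difficulty is to locate the edges at which to split. They use a binary tree recording the merges of Kruskal's algorithm, a structure also known as the Cartesian tree (see Demaine *et al.*, 1974–2014 work surveyed in Berendsohn, 2026). However, DUST attaches new edges as well as deleting old ones, and extra rules are needed to keep this structure usable. We know of no later proof of their theorem.

Our proof rests on the observation that *the larger side of a split never receives a new edge*. As long as we follow larger sides, the tree only shrinks, so one sweep through its sorted edges finds all the splits. Each smaller side then gets a fresh sweep of its own.

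The tools are standard. Searching both sides of a deleted edge in alternation goes back to Even and Shiloach (1981), and is also used by Jünger and Pulleyblank. Following larger sides is the idea behind the heavy paths of Sleator and Tarjan (1983). Sorting once and handing sorted sublists to subproblems is a familiar device in divide and conquer (see Bentley, 1980). Our contribution is to show that these suffice for DUST.

In Section 2 we prove the theorem. The only outside result used there is that a minimum-cost spanning tree of $n$ points in the Euclidean plane can be found in time $O(n\log n)$ (Shamos and Hoey, 1975). In Section 3 we discuss stars and compare the two proofs. The disk and moat bounds of Jünger and Pulleyblank are independent of this theorem and are not treated here.

**2. The Heuristic and Its Running Time.** For a tree $T$, let $|T|$ be its number of nodes and $e(T)$ its number of edges. An edge is *pendent* if one of its ends has degree one. A tree with only pendent edges is a *star*. Deleting an edge $uv$ leaves two *sides*, $T_u$ containing $u$ and $T_v$ containing $v$.

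Fix a constant $\ell\ge2$; Jünger and Pulleyblank suggest 4, 6, or 8. For a tree $T$ with $|T|$ even, the matching $\mathrm{DUST}(T)$ is defined by the following rules, with ties broken arbitrarily.

(2.1) If $|T|\le\ell$, return a minimum-cost perfect matching of the nodes of $T$. If $T$ is a star with more than $\ell$ nodes, pair its nodes arbitrarily.

If (2.1) does not apply, let $uv$ be a longest nonpendent edge, with its ends named so that $|T_v|\le|T_u|$.

(2.2) *Even split.* If $|T_v|$ is even, return $\mathrm{DUST}(T_u)\cup\mathrm{DUST}(T_v)$.

(2.3) *Odd split.* If $|T_v|$ is odd, compute $M=\mathrm{DUST}(T_u+uv)$. Let $w$ be the mate of $v$ in $M$, and let $w'$ be a node of $T_v$ nearest to $w$. Return $(M\setminus\{vw\})\cup\mathrm{DUST}(T_v+ww')$.

Both sides of a nonpendent edge have at least two nodes. Hence every recursive call is on a smaller tree of even order, and by induction the result is a perfect matching.

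These are the rules of Jünger and Pulleyblank, with the larger side treated first as in Step 4 of their procedure. We have added only the provision for stars, where their rules prescribe nothing. Section 3 shows that it is never used in a Euclidean problem started from a minimum-cost spanning tree with $\ell\ge6$.

We now write the chain of recursive calls on larger sides as a loop.

**Procedure SWEEP$(T,L)$**

*Input:* A tree $T$ with $|T|$ even, and a list $L$ of its edges in order of nonincreasing length.

*Output:* A perfect matching of the nodes of $T$.

1. (Cut.) Set $R:=T$ and go through $L$ once. Whenever $|R|>\ell$ and the edge $uv$ under inspection is a nonpendent edge of $R$, name its ends so that $|R_v|\le|R_u|$ and set $R_v$ aside as a *piece*. Replace $R$ by $R_u$ if $|R_v|$ is even, and by $R_u+uv$ if it is odd.

   Let $P_1,\dots,P_r$ be the pieces in order of creation, and let $v_i$ be the node $v$ of the $i$th cut.

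2. (Distribute.) Go through $L$ again, appending each edge that lies in a piece $P_i$ to an initially empty list $L_i$.

3. (Match.) Apply (2.1) to $R$, obtaining a matching $M$. For $i=r,r-1,\dots,1$ do the following.

   (a) If $|P_i|$ is even, let $Q_i:=P_i$. Otherwise remove from $M$ the pair $v_iw$ containing $v_i$, find a node $w'$ of $P_i$ nearest to $w$, let $Q_i:=P_i+ww'$, and insert $ww'$ in its sorted position in $L_i$.

   (b) Set $M:=M\cup\mathrm{SWEEP}(Q_i,L_i)$.

   Return $M$.

The first lemma shows that this is the same heuristic. The second describes a single call.

LEMMA 2.1. *SWEEP$(T,L)$ computes $\mathrm{DUST}(T)$.*

PROOF. In Step 1 the tree $R$ is only ever replaced by a subtree. So an edge that is pendent in $R$, or absent from $R$, remains pendent or absent. An edge at which we cut also becomes pendent or absent. Thus, while $|R|>\ell$, no edge already inspected is a nonpendent edge of $R$. It follows that each cut is made at a longest nonpendent edge, and that (2.1) applies to the final $R$.

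Let $T=R^0,R^1,\dots,R^r$ be the successive values of $R$. Step 3 starts with $M=\mathrm{DUST}(R^r)$. Each $L_i$ is sorted, so by induction on $|T|$ the call in (b) returns $\mathrm{DUST}(Q_i)$. Iteration $i$ is therefore exactly rule (2.2) or (2.3), and turns $\mathrm{DUST}(R^i)$ into $\mathrm{DUST}(R^{i-1})$. □

LEMMA 2.2. *In a call of SWEEP on a tree with $m$ edges, the pieces satisfy*

$$
1\le e(P_i)\le\frac{m-1}{2}\qquad\text{and}\qquad\sum_{i=1}^r e(P_i)\le m-1. \tag{2.4}
$$

*Apart from its recursive calls, the call takes time $O(m)$.*

PROOF. A piece is the smaller side of a nonpendent edge in a tree with at most $m$ edges. This gives the bounds on $e(P_i)$. The edges of a piece leave $R$ for good, and the final $R$ still has an edge. This gives the bound on the sum.

Store trees by doubly linked adjacency lists with node degrees, using a separate record when a node occurs in a second tree. Label each edge as lying in $R$, lying in $P_i$, or discarded. Then inspecting an edge of $L$ takes constant time. The two passes through $L$ and the application of (2.1) take time $O(m)$. By (2.4), it remains to show that each piece causes only $O(e(P_i))$ further work.

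To make a cut, run depth-first searches of the two sides, alternating single edge traversals, and stop when one search finishes. A side with $k$ edges needs $2k$ traversals. So we find a smaller side $P_i$, count its nodes, label its edges, and update $R$ and $|R|$ in time $O(e(P_i))$.

Step 3(a) needs one scan of $P_i$ and one of $L_i$. Finally, keep all mates in one array indexed by $V$. The recursive call in Step 3(b) overwrites just the entries for the nodes of $Q_i$, which include $v_i$ and $w$ in the odd case. Hence forming the union costs nothing. □

THEOREM 2.3. *For arbitrary symmetric costs on $n$ nodes, $n$ even, and any given spanning tree $T$, the matching $\mathrm{DUST}(T)$ defined by (2.1)–(2.3) can be computed in time $O(n\log n)$. For Euclidean problems the same bound includes the construction of a minimum-cost spanning tree $T$.*

PROOF. Sort the edges of $T$ in time $O(n\log n)$ and call SWEEP. By Lemma 2.1 this computes $\mathrm{DUST}(T)$.

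Give the initial call *weight* $n-1$, and give the call arising from a piece $P$ weight $e(P)$. A call of weight $p\ge1$ works on a tree with at most $p+1$ edges. By Lemma 2.2, its own work is $O(p)$, and the calls it makes have weights between $1$ and $p/2$ that sum to at most $p$. So the recursion has at most $1+\log_2 n$ levels, each of total weight at most $n-1$. The total time is $O(n\log n)$.

The Euclidean statement follows by first applying the algorithm of Shamos and Hoey. □

**3. Remarks.** The proof above makes no use of the minimality of $T$. Minimality is needed only to see that the subproblems again come with minimum-cost spanning trees, and that large stars do not occur in the plane. These facts are Lemmas 2.2 and 2.1 of Jünger and Pulleyblank. We prove them for completeness; the angle argument is theirs.

We use the standard criterion that a spanning tree $T$ has minimum cost if and only if each of its edges $f$ is a shortest edge between the two components of $T-f$ (see Korte and Vygen, 2018, Chapter 6).

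LEMMA 3.1. *If DUST starts from a minimum-cost spanning tree, then every tree it encounters has minimum cost on its own nodes. If the problem is also Euclidean, every star it encounters has at most six nodes.*

PROOF. The criterion passes to subtrees, so we need only consider the tree $T_v+ww'$ in (2.3). The edge $ww'$ satisfies it by the choice of $w'$. Let $f$ be an edge of $T_v$, of length $d(f)$. The only new competitors of $f$ are the edges $wb$ with $b$ separated from $w'$ in $T_v-f$. For such $b$, one of $ww'$ and $wb$ joins the two components of $T-f$. Hence

$$d(f)\le\max\{d_{ww'},d_{wb}\}=d_{wb}.$$

A plane star of even order greater than six has at least seven edges. Two of them, say $ca$ and $cb$ with $d_{ca}\le d_{cb}$, meet at an angle below $60^\circ$. Then

$$d_{ab}^2<d_{ca}^2+d_{cb}^2-d_{ca}d_{cb}\le d_{cb}^2,$$

so $cb$ violates the criterion. □

In this Euclidean setting, then, the provision for stars is never used when $\ell\ge6$. For $\ell=4$ it concerns only six-node stars, which could equally well be solved exactly in constant time.

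We close by comparing the two proofs. In the original implementation, the binary tree is built once and traversed once, and pendent edges are passed over. If $w$ is later attached to a leaf $w'$, an edge already passed over can become nonpendent. To handle this, Jünger and Pulleyblank mark attached nodes, compare the lengths of attached and nonpendent edges using the minimality of the tree, and add a special branch to the odd split. (As printed, that step does not list the case in which $w'$ is a leaf of the original tree.) In SWEEP an edge is attached only just before a new sweep begins, so none of these cases arises.

Their proof then solves the recurrence $t(n)\le t(k+1)+t(n-k+1)+O(k)$, in which the two subproblems together have more nodes than their parent. Weighing a call by the edges of its piece removes this growth, and (2.4) gives the bound directly.
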